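\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Softmax}{Softmax}
\DeclareMathOperator{\BCSoftmax}{BCSoftmax}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\Cal}{Cal}
\DeclareMathOperator*{\argmax}{argmax}

\title{Beyond Probability Bounding: The Exact Power of\\ Post-Hoc Calibration via Regularized Softmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temperature scaling and probability bounding recalibrate a classifier by changing the regularizer or the feasible set in the optimization problem that defines softmax.
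We determine what this approach can guarantee when every convex regularizer is allowed.
For any number of classes and any classifier with integrable logits, a single regularizer makes the output \textbf{exactly properly calibrated}, with cross-entropy no larger than that of any temperature.
In particular, the top-label confidence, every top-$k$ mass, and the probability of every set of classes are calibrated at once, and every valid hard bound holds automatically.
Nothing more can be guaranteed without increasing the loss: a calibration test is attainable \textbf{if and only if its integral around every loop in the open simplex vanishes}.
With three or more classes, this rules out canonical, decision, and label-conditional top-label calibration.
Finally, we show that a regularizer that approximately calibrates all sets of classes can be learned from a number of labels nearly linear in the number of classes.
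\end{abstract}

\section{Introduction}

Post-hoc calibration corrects the probabilities of a trained classifier by passing its logits through a fitted map.
For two classes, isotonic regression shows how much such a map can do: one monotone function gives exact calibration and does not increase the loss~\cite{ayer,zadrozny}.
For more classes, softmax is the solution of an entropy-regularized problem on the simplex, and one can calibrate by editing that problem.
Temperature scaling (TS)~\cite{guo} changes the weight of the entropy.
Atarashi et al.~\cite{atarashi} added box constraints, obtaining the operator $\BCSoftmax$ and the method of probability bounding (PB).
Bao et al.~\cite{bao} proposed fitting an arbitrary cyclically monotone map, which amounts to choosing an arbitrary convex regularizer.

However, it has not been known what these edits can achieve.
The calibration guarantees for PB concern two classes, and they either assume that both tails are uniformly miscalibrated or contain a post-processing gap that need not be small~\cite{atarashi}.
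The binary argument does not carry over, because with three classes the loss-minimizing map need not even be class-wise calibrated (Remark~\ref{rem:erm}).
Can \emph{some} regularizer always bring the top-label calibration error to zero? If so, which stronger notions of calibration are within reach?

We answer both questions. The attainable notion turns out to be proper calibration, which says that the predicted and realized values of every bounded proper loss agree on average~\cite{lossoi,okk}.
Our contributions are the following.
\begin{itemize}
\item We prove that every classifier with integrable logits has a regularized softmax that is exactly properly calibrated and at least as good in cross-entropy as every temperature (Theorem~\ref{thm:main}). A variant preserves the order of the classes (Theorem~\ref{thm:sym}).
\item We prove that no stronger guarantee is possible, whichever calibration measure is used (Theorems~\ref{thm:rigid} and~\ref{thm:char}). For canonical calibration, the error can be forced to be proportional to the information in the forecast (Theorem~\ref{thm:tradeoff}).
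\item We show how to learn the regularizer from finite samples, using $\BCSoftmax$ as a subroutine (Theorem~\ref{thm:learn}). This result bounds the sample size and not the running time.
\end{itemize}

\paragraph{Notation.}
The simplex in $\real^K$ is $\Delta^K$, and $\Delta^K_+$ is the set of its points with positive coordinates.
We write $e_i$ for the $i$-th unit vector, $\one_S$ for the indicator vector of $S\subseteq[K]$, and $\one=\one_{[K]}$.
Entropy is $H$, and the Kullback--Leibler divergence is $\KL$.
Logarithms, quotients, and inequalities of vectors are coordinatewise.
The symbol $\tilde O$ hides logarithmic factors in $K$, $1/\varepsilon$, and $1/\delta$.

\section{Problem Setting}

\paragraph{Classification problem.}
Let $X$ be an input with label $Y\in[K]$, and let $F=f(X)\in\Delta^K_+$ be the output of a trained model.
Write $\mathcal D$ for the law of $(F,Y)$ and $\pi(F)=\E[e_Y\mid F]$ for the true class probabilities given that output.
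Softmax ignores a common offset, so we take the logits to be $G=\log F$.
Our only standing assumption is $\E\|G\|_\infty<\infty$.
A \emph{forecast} is a random vector $Q\in\Delta^K$, and its cross-entropy is $R(Q)=\E[-\log Q_Y]$.

\paragraph{Calibration.}
Following~\cite{lowdegree}, a \emph{test} is a bounded Borel function $w:\Delta^K\to\real^K$, and $Q$ \emph{passes} $w$ if
\[
\CE_w(Q):=\E\ip{w(Q)}{e_Y-Q}=0 .
\]
Passing every test is canonical calibration, $\E[e_Y\mid Q]=Q$.
The forecast is \textbf{properly calibrated} if
\[
\E\,\ell(Y,Q)=\E\sum_{i=1}^K Q_i\,\ell(i,Q)\qquad\text{for every bounded Borel proper loss }\ell .
\]

\paragraph{Regularized softmax.}
A \emph{regularizer} is a convex lower semicontinuous function $\Omega:\Delta^K\to\real\cup\{\infty\}$ that is finite somewhere. As in~\cite{blondel}, it defines the set
\[
\Softmax_\Omega(g)=\argmax_{p\in\Delta^K}\ \ip gp-\Omega(p).
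\]
Ordinary $\Softmax$ has $\Omega=-H$. The operator $\BCSoftmax_\tau(g;(a,b))$ of~\cite{atarashi} has $\Omega=-\tau H$ on the box $a\le p\le b$ and $\Omega=\infty$ outside it.

\begin{definition}
A forecast $Q$ is \textbf{variational} if it is conditionally independent of $Y$ given $F$, and $Q\in\Softmax_\Omega(G)$ almost surely for some regularizer $\Omega$.
\end{definition}

Randomness is thus allowed only for breaking ties among maximizers. If $F$ has a density on the simplex, ties have probability zero and $Q$ is a function of $F$.
The definition covers TS, class biases, PB with any constant bounds, sparsemax~\cite{sparsemax}, and averages of these such as ensemble TS~\cite{ets}.
It does not cover matrix scaling or instance-dependent temperatures and bounds.

\section{Calibration by Regularized Softmax}

We first describe proper calibration geometrically. All proofs are in Appendix~\ref{app}.

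\paragraph{Conservative tests.}
A \emph{loop} is a Lipschitz path $\gamma:[0,1]\to\Delta^K$ with $\gamma(0)=\gamma(1)$.
A test $w$ is \textbf{conservative} on a convex set $C\subseteq\Delta^K$ if
\[
\oint_\gamma w:=\int_0^1\ip{w(\gamma(t))}{\gamma'(t)}\,dt=0\qquad\text{for every loop }\gamma\text{ in }C .
\]
When $C$ is not named, it is $\Delta^K$.

\begin{proposition}\label{prop:cons}
(a) Let $V:\Delta^K\to\real$ be convex, let $\xi(p)$ be a bounded Borel choice of subgradient of $V$ at $p$, and let $\chi:\real\to\real$ be bounded and Borel. Then $p\mapsto\chi(V(p))\,\xi(p)$ is conservative.

(b) The following are equivalent: (i) $Q$ is properly calibrated; (ii) $Q$ passes $\nabla\varphi$ for every polynomial $\varphi$; (iii) $Q$ passes every test that is conservative on some closed convex set containing $Q$ almost surely.
\end{proposition}

For a finite set $U\subset[0,1]^K$, let $V_U(p)=\max_{u\in U}\ip up$, and let $\xi_U(p)$ be a maximizer or an average of maximizers, chosen by any Borel rule.
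By Proposition~\ref{prop:cons}, a properly calibrated $Q$ satisfies
\begin{equation}\label{eq:U}
\E[\,\xi_U(Q)_Y\mid V_U(Q)\,]=V_U(Q).
\end{equation}
For $U=\{e_1,\dots,e_K\}$, this says that the top-label calibration error, called TCE in~\cite{atarashi}, is zero.
For $U=\{\one_S\}$, it says that the probability of the event $Y\in S$ is calibrated, which includes class-wise calibration.
For $U=\{\one_S:|S|=k\}$, it says that the top-$k$ mass is calibrated.

\subsection{Existence of an Exactly Calibrating Regularizer}

\begin{theorem}\label{thm:main}
For every $K\ge2$ and every $\mathcal D$, there is a variational forecast $Q$ that is properly calibrated and satisfies
\begin{equation}\label{eq:corr}
\E\ip{G}{e_Y-Q}\le0 .
\end{equation}
Moreover, for every $\tau>0$ and $c\in\real^K$, the forecast $F_{\tau,c}=\Softmax(G/\tau+c)$ satisfies
\begin{equation}\label{eq:loss}
R(Q)+\E\KL(Q\,\|\,F_{\tau,c})\le R(F_{\tau,c}).
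\end{equation}
\end{theorem}

The idea of the proof is to let the objective of softmax contain the test that its own output fails most.
We maximize $\ip gp+W(p)$, where $W$ is a polynomial that need not be concave.
Brouwer's theorem gives a $W$ whose gradient is a large multiple of the worst test in a given finite-dimensional family.
At a maximizer, a step toward $e_y$ cannot increase the objective to first order, whatever the label $y$ is, and this forces the worst test to be nearly passed.
The maximum value is convex in $g$ for every $W$, so conjugation yields a convex regularizer in the limit.

\paragraph{Hard bounds.}
The forecast of Theorem~\ref{thm:main} obeys all correct constraints without being told what they are.

\begin{corollary}\label{cor:bounds}
Let $Q$ be as in Theorem~\ref{thm:main}.
(a) If $\pi(F)$ lies almost surely in a closed convex set, such as a box, then so does $Q$.
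(b) If $\Softmax_{\Omega_0}(G)=\{\pi(F)\}$ almost surely for some regularizer $\Omega_0$, then $Q=\pi(F)$ almost surely.
\end{corollary}

In particular, $Q$ recovers the true probabilities whenever PB with some temperature and some class-wise bounds would.

\paragraph{Order preservation.}
Like PB with uniform bounds, a symmetric regularizer can create ties but cannot reverse two classes.
Call a test \emph{equivariant} if $w(\sigma p)=\sigma w(p)$ for every permutation $\sigma$ of the coordinates.

\begin{theorem}\label{thm:sym}
For every $\mathcal D$, there is a variational forecast $Q$ that passes every equivariant conservative test, satisfies \eqref{eq:corr}, satisfies \eqref{eq:loss} with $c=0$, and almost surely has $Q_i\ge Q_j$ whenever $F_i>F_j$.
\end{theorem}

Its top-label confidence and all its top-$k$ masses are exactly calibrated when ties are broken uniformly.

\begin{remark}\label{rem:erm}
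Risk minimization does not find these forecasts.
Take two equally likely inputs whose logits are $(1,-1,0)$ and $(-1,1,0)$ up to an offset, with true probabilities $(\frac13,\frac12,\frac16)$ and $(\frac13,\frac16,\frac12)$.
A pair of outputs $(q,q')$ is variational exactly when $q_1-q_2\ge q_1'-q_2'$.
In a class-wise calibrated pair, each coordinate is either true at both inputs or equal to $\frac13$ at both, so the pair is true or uniform.
The true pair is not variational.
The uniform pair has larger cross-entropy and larger squared loss than the variational pair $(\frac5{12},\frac5{12},\frac16)$, $(\frac14,\frac14,\frac12)$.
A minimizer of either loss is deterministic by strict convexity, so it is not class-wise calibrated.
\end{remark}

\subsection{No Stronger Guarantee Is Possible}

Proper calibration is exactly the point at which regularizers stop being able to reduce the loss.

\begin{theorem}\label{thm:rigid}
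The model output $F$ is properly calibrated if and only if $R(Q)\ge R(F)$ for every variational $Q$.
In that case, if $\pi(F)\in\Delta^K_+$ almost surely, equality holds only for $Q=F$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:rigid} together give a characterization.
Let $\mathfrak D$ be the set of laws $\mathcal D$ for which some positive lower bound is valid, that is, $\pi(F)\ge a\one$ almost surely for some $a>0$.
Let $\mathcal V(\mathcal D)$ be the set of variational forecasts with $R(Q)\le R(F)$.

\begin{theorem}\label{thm:char}
(a) Let $\Cal(Q)$ be any real-valued function of the law of $(Q,Y)$. Then
\[
\sup_{\mathcal D\in\mathfrak D}\ \inf_{Q\in\mathcal V(\mathcal D)}\Cal(Q)
=\sup\{\Cal(F):\ \mathcal D\in\mathfrak D,\ F\text{ is properly calibrated}\}.
\]
(b) Call a test \emph{attainable} if, for every $\mathcal D\in\mathfrak D$, some $Q\in\mathcal V(\mathcal D)$ passes it.
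A test is attainable if and only if it is conservative on $\Delta^K_+$. For each $\mathcal D\in\mathfrak D$, one forecast in $\mathcal V(\mathcal D)$ passes all attainable tests.
\end{theorem}

For $K=2$ every test is conservative, in agreement with the calibration of isotonic regression.
Table~\ref{tab} applies the criterion for $K\ge3$.
The dividing line falls between two notions that often share a name. Confidence can always be calibrated, but not always conditionally on the predicted label.

\begin{table}[t]
\centering
\caption{What a regularized softmax can guarantee without increasing cross-entropy, for $K\ge3$. For each unattainable notion, we list one test that it requires and that is not conservative.}\label{tab}
\begin{tabular}{llc}
\toprule
Notion of calibration & Test $w(p)$ & Attainable\\
\midrule
Top-label confidence and top-$k$ mass & $\chi(V_U(p))\,\xi_U(p)$ & yes\\
Class-wise and subset~\cite{zadrozny,ghr} & $\chi(\ip{\one_S}p)\,\one_S$ & yes\\
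Proper~\cite{okk} & $\ell(\cdot,p)$ & yes\\
\midrule
Label-conditional top-label~\cite{gupta} & $1\{\argmax p=1\}\,e_1$ & no\\
Decision, with two actions~\cite{zhao} & $1\{p_1\ge1/2\}\,e_2$ & no\\
Low-degree~\cite{lowdegree}, projected smooth~\cite{ghr}, canonical & $p_1e_2$ & no\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Accepting a larger loss.}
The three negative entries of Table~\ref{tab} persist when a small increase in cross-entropy is allowed (Appendix~\ref{app:char}).
For canonical calibration, one may have to give up all predictive value.

\begin{theorem}\label{thm:tradeoff}
For every $K\ge3$, there is a law $\mathcal D$ with $R(F)\le\log K-\frac1{12}$ under which every variational $Q$ satisfies
\[
\E\big\|\E[e_Y\mid Q]-Q\big\|_1\ \ge\ \tfrac12\big(\log K-R(Q)\big).
\]
\end{theorem}

Under this law, every forecast in $\mathcal V(\mathcal D)$ has canonical error at least $1/24$, and a canonically calibrated variational forecast is no better than the uniform one.

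\section{Learning the Regularizer}

We now approximate the guarantee of Theorem~\ref{thm:main} from samples.
Fix $\varepsilon\in(0,\frac12]$, $\delta\in(0,1)$, and a finite set $\mathcal W$ of conservative tests with values in $[-1,1]^K$.

\paragraph{Bounding the input.}
Let $a=\varepsilon/K$ and $B=\log(K/\varepsilon)+\varepsilon$. We apply PB and add a small independent perturbation:
\[
\tilde G=\log\BCSoftmax_1(G;(a\one,\one))+Z,\qquad Z\sim\mathrm{Uniform}([-\varepsilon,0]^K).
\]
Then $\tilde G$ lies in $[-B,0]^K$ and has density at most $\varepsilon^{-K}$. The learned map is applied to $\tilde G$, both in training and at test time.

\paragraph{Algorithm.}
Algorithm~\ref{alg} keeps a synthetic distribution, in which $g$ has law $\mu$ and $y$ given $g$ has law $r(g)$.
It calibrates this distribution exactly and uses real data only to check the result.
For a map $q$ with values in $\{p\in\Delta^K:p\ge a\one\}$, let $\mathcal T(q)$ consist of the $2|\mathcal W|+1$ statistics
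\[
t(g,y)=\pm\tfrac12\ip{w(q(g))}{e_y-q(g)}\quad(w\in\mathcal W),
\qquad
t(g,y)=\frac1B\log\frac{\Softmax(g)_y}{q(g)_y}.
\]
Write $\bar t(g)=\sum_yr(g)_y\,t(g,y)$. Let
\[
\mathcal G=\{g\in[-B,0]^K:\ \textstyle\sum_ie^{g_i}\le1\}.
\]
This set contains $\tilde G$, and all the statistics take values in $[-1,1]$ on it. Finally, set
\[
T=1+2\varepsilon^{-2}\big(K\log(B/\varepsilon)+\log K\big),\qquad
n=\big\lceil2\varepsilon^{-2}\log\big(4T(2|\mathcal W|+1)/\delta\big)\big\rceil .
\]

\begin{algorithm}[t]
\caption{Learning a calibrating regularizer}\label{alg}
\begin{algorithmic}[1]
\State $\mu\gets$ the uniform law on $\mathcal G$, and $r(g)\gets\one/K$ for all $g$
\Loop
\State $q\gets$ the map $\Softmax_\Omega$ given by Theorem~\ref{thm:main} for the synthetic distribution $(\mu,r)$
\State Draw $n$ fresh unlabeled copies of $\tilde G$
\If{the sample mean of $\bar t$ exceeds $2\varepsilon$ for some $t\in\mathcal T(q)$}
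\State Multiply the density of $\mu$ by $\exp(\varepsilon\bar t)$ and normalize
\Else
\State Draw $n$ fresh copies of $(\tilde G,Y)$; replace each label by a uniform one with probability $\varepsilon$
\If{the sample mean of $t$ exceeds $5\varepsilon$ for some $t\in\mathcal T(q)$}
\State $r(g)\gets\BCSoftmax_1(\log r(g)+\varepsilon\,t(g,\cdot);(a\one,\one))$ for all $g$
\Else
\State \Return $q$
\EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
For every $\mathcal D$, with probability at least $1-\delta$, Algorithm~\ref{alg} stops after using at most $n(1+2\varepsilon^{-2}\log K)$ labeled and $nT$ unlabeled examples, and $Q=q(\tilde G)$ satisfies
\[
\max_{w\in\mathcal W}|\CE_w(Q)|\le16\varepsilon,\qquad R(Q)\le R(F)+11\varepsilon B,\qquad Q\ge a\one .
\]
If all tests in $\mathcal W$ are equivariant, the same holds with Theorem~\ref{thm:sym} used in line 3, and then $\tilde G_i>\tilde G_j$ implies $Q_i\ge Q_j$.
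\end{theorem}

For $M$ fixed bins, the binned calibration error in \eqref{eq:U} is the maximum of $\CE_w$ over the $2^M$ tests $\chi(V_U)\xi_U$ in which $\chi$ is $\pm1$ on each bin.
Hence $\tilde O(M/\varepsilon^4)$ labels suffice for the top-label confidence, each top-$k$ mass, and each class.
For all $2^K$ sets of classes at once, $\tilde O((K+M)/\varepsilon^4)$ labels suffice.
The linear dependence on $K$ is necessary. When $F$ is constant, $\E Q$ must estimate the law of $Y$ within total variation $16\varepsilon$, which takes $\Omega(K/\varepsilon^2)$ labels for small $\varepsilon$.

\section{Related Work}

\subsection{Multiclass Extensions of Isotonic Regression}
Zadrozny and Elkan~\cite{zadrozny} calibrate each class separately and then normalize, which can undo the calibration.
Gupta and Ramdas~\cite{gupta} obtain class-wise guarantees by omitting the normalization, while Arad and Rosset~\cite{arad} include it in the fitting objective.
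Berta et al.~\cite{berta} build calibrated partitions under a different notion of monotonicity, based on ROC surfaces.
The closest proposal is the Brenier isotonic regression of Bao et al.~\cite{bao}, which fits a cyclically monotone map by least squares. When its inputs are logits, its model class is the one studied here.
To our knowledge, neither the existence of a calibrating map in this class nor the limits of the class were known.

\subsection{Relaxations of Canonical Calibration}
Decision calibration~\cite{zhao} and projected smooth calibration~\cite{ghr} are reached by composing many corrections. Theorem~\ref{thm:char} shows that one regularized softmax cannot replace such compositions.
Proper calibration comes from omniprediction~\cite{lossoi,okk}, and the step from \eqref{eq:corr} to \eqref{eq:loss} is the argument of Gopalan et al.~\cite{lossoi} in the one-sided form of Hu et al.~\cite{hty}.
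The multiclass omnipredictors of~\cite{hty2,rivkin} are assembled from the iterates of an online learner, and those of Bateni et al.~\cite{bateni} allow a general Lipschitz link.
Rivkin et al.~\cite{rivkin} show that approximate proper calibration over all losses, together with one multiaccuracy condition, needs $\Omega_K(\varepsilon^{-(K+2)/2})$ samples. This is why Theorem~\ref{thm:learn} works with a chosen family of tests.

Several of our tools have earlier sources.
Choosing a forecast so that a weighted residual is nonpositive for every outcome is forecast hedging~\cite{kakade,foster}. What we add is that for gradient weights this choice is a regularized softmax, whose weight can be fixed once and for all.
Theorem~\ref{thm:rigid} is in the spirit of the post-processing gap of B{\l}asiok et al.~\cite{blasiok}, which also underlies the analysis of PB.
Nonsmooth conservative fields are studied by Bolte and Pauwels~\cite{bolte}.
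The synthetic distribution in Algorithm~\ref{alg} follows~\cite{hardt,hkrr}.

\section{Conclusion}
We determined what can be guaranteed by adding convex constraints and penalties to softmax without increasing cross-entropy.
Exact proper calibration is always available, including zero top-label and class-wise error, and no stronger notion is.
Two questions remain open.
The construction relies on a fixed-point theorem, and we do not know whether a calibrating regularizer can be found in polynomial time, even for class-wise tests.
We also do not know whether the factor $\varepsilon^{-4}$ in the number of labels can be reduced to $\varepsilon^{-2}$.

\begin{thebibliography}{99}
\small
\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem{arad} A.~Arad and S.~Rosset. Improving multi-class calibration through normalization-aware isotonic techniques. In \emph{ICML}, 2025.
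\bibitem{atarashi} K.~Atarashi, S.~Oyama, H.~Arai, and H.~Kashima. Probability bounding: Post-hoc calibration via box-constrained softmax. arXiv:2506.10572, 2025.
\bibitem{ayer} M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid, and E.~Silverman. An empirical distribution function for sampling with incomplete information. \emph{Annals of Mathematical Statistics}, 1955.
\bibitem{bao} H.~Bao, A.~Eshraghi, and Y.~Wang. Brenier isotonic regression. In \emph{AISTATS}, 2026. arXiv:2603.10452.
\bibitem{bateni} M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.
\bibitem{berta} E.~Berta, F.~Bach, and M.~I. Jordan. Classifier calibration with ROC-regularized isotonic regression. In \emph{AISTATS}, 2024.
\bibitem{blasiok} J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. When does optimizing a proper loss yield calibration? In \emph{NeurIPS}, 2023.
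\bibitem{blondel} M.~Blondel, A.~F.~T. Martins, and V.~Niculae. Learning with Fenchel--Young losses. \emph{JMLR}, 2020.
\bibitem{bolte} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Mathematical Programming}, 2021.
\bibitem{foster} D.~P. Foster and S.~Hart. Forecast hedging and calibration. \emph{Journal of Political Economy}, 2021.
\bibitem{lossoi} P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.
\bibitem{ghr} P.~Gopalan, L.~Hu, and G.~N. Rothblum. On computationally efficient multi-class calibration. In \emph{COLT}, 2024.
\bibitem{lowdegree} P.~Gopalan, M.~P. Kim, M.~Singhal, and S.~Zhao. Low-degree multicalibration. In \emph{COLT}, 2022.
\bibitem{guo} C.~Guo, G.~Pleiss, Y.~Sun, and K.~Q. Weinberger. On calibration of modern neural networks. In \emph{ICML}, 2017.
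\bibitem{gupta} C.~Gupta and A.~Ramdas. Top-label calibration and multiclass-to-binary reductions. In \emph{ICLR}, 2022.
\bibitem{hardt} M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.
\bibitem{hkrr} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.
\bibitem{hty} L.~Hu, K.~Tian, and C.~Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.
\bibitem{hty2} L.~Hu, K.~Tian, and C.~Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.
\bibitem{kakade} S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash equilibrium. \emph{Journal of Computer and System Sciences}, 2008.
\bibitem{sparsemax} A.~F.~T. Martins and R.~F. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. In \emph{ICML}, 2016.
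\bibitem{okk} P.~Okoroafor, R.~Kleinberg, and M.~P. Kim. Near-optimal algorithms for omniprediction. In \emph{FOCS}, 2025.
\bibitem{rivkin} J.~Rivkin, P.~Okoroafor, and M.~P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.
\bibitem{rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{zadrozny} B.~Zadrozny and C.~Elkan. Transforming classifier scores into accurate multiclass probability estimates. In \emph{KDD}, 2002.
\bibitem{ets} J.~Zhang, B.~Kailkhura, and T.~Y.-J. Han. Mix-n-Match: Ensemble and compositional methods for uncertainty calibration in deep learning. In \emph{ICML}, 2020.
\bibitem{zhao} S.~Zhao, M.~P. Kim, R.~Sahoo, T.~Ma, and S.~Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. In \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

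\subsection{Preliminary}
Call $\Phi:\real^K\to\real$ a \emph{potential} if it is convex, nondecreasing in each coordinate, and satisfies $\Phi(g+s\one)=\Phi(g)+s$.
A potential is $1$-Lipschitz for $\|\cdot\|_\infty$.
We use the following consequences of convex duality~\cite{rock}.
For a regularizer $\Omega$, the function $\Phi(g)=\max_p\{\ip gp-\Omega(p)\}$ is a potential, and $\Softmax_\Omega=\partial\Phi$.
Conversely, the conjugate $\Omega$ of a potential $\Phi$ is infinite outside $\Delta^K$ and satisfies $\Softmax_\Omega=\partial\Phi$.

The set on which a potential is not differentiable is Lebesgue null and invariant under adding multiples of $\one$. Hence $\partial\Phi(G)$ is almost surely a singleton when $F$ has a density.

\begin{lemma}\label{lem:chain}
Let $V$ be convex and Lipschitz on a convex set, and let $h$ be a Lipschitz path in that set. For almost every $t$, we have $(V\circ h)'(t)=\ip{\xi}{h'(t)}$ for every subgradient $\xi$ of $V$ at $h(t)$.
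\end{lemma}
\begin{proof}
At almost every interior $t$, both $h$ and $V\circ h$ are differentiable. The function $s\mapsto V(h(s))-\ip\xi{h(s)}$ is minimized at $s=t$, so its derivative there is zero.
\end{proof}

We also use the superposition principle~\cite[Theorem~8.2.1]{ags} in the following time-independent form.
\emph{Let $\rho$ be a probability measure on $\real^K$, and let $v$ be a bounded Borel vector field with $\int\ip{\nabla\varphi}{v}\,d\rho=0$ for all smooth compactly supported $\varphi$. Then there is a random absolutely continuous path $\gamma:[0,1]\to\real^K$ such that $\gamma(t)$ has law $\rho$ for every $t$ and, almost surely, $\gamma'(t)=v(\gamma(t))$ for almost every $t$.}

\begin{lemma}\label{lem:paths}
Suppose that $Q$ passes $\nabla\varphi$ for every polynomial $\varphi$. Let $v(p)=\E[e_Y\mid Q=p]-p$, using a Borel version of the conditional expectation with values in $\Delta^K$.
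There is a random Lipschitz path $\gamma$ with $\gamma'=v(\gamma)$ almost everywhere such that each $\gamma(t)$ has the law of $Q$.
If a closed set contains $Q$ almost surely, then it almost surely contains the whole path.
\end{lemma}
\begin{proof}
Set $v=0$ outside $\Delta^K$. The gradient of a smooth function is a uniform limit of gradients of polynomials on $\Delta^K$, so the superposition principle applies to the law of $Q$.
The path is Lipschitz because $v$ is bounded. It lies in the closed set at all rational times almost surely, and hence at all times.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cons}}
\begin{proof}
(a) Bounded subgradients make $V$ Lipschitz. For a loop $\gamma$, put $u=V\circ\gamma$. By Lemma~\ref{lem:chain}, the loop integral is
\[
\int_0^1\chi(u(t))\,u'(t)\,dt=\int_{u(0)}^{u(1)}\chi(s)\,ds=0 .
\]
The substitution is valid for continuous $\chi$ and is preserved under bounded pointwise limits, so it is valid for bounded Borel $\chi$.

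(b) Assume (i). If a polynomial $\varphi$ is convex on $\Delta^K$, then $\ell(y,p)=-\varphi(p)-\ip{\nabla\varphi(p)}{e_y-p}$ is a bounded proper loss, so $Q$ passes $\nabla\varphi$. Every polynomial is a difference of two such polynomials, which gives (ii).

Assume (ii), and let $w$ be conservative on a closed convex set $C$ containing $Q$ almost surely.
Fix $p_0\in C$, and let $\psi(p)$ be the integral of $w$ along the segment from $p_0$ to $p$.
Any Lipschitz path $\gamma$ in $C$ can be closed by two such segments, so the integral of $w$ along $\gamma$ is $\psi(\gamma(1))-\psi(\gamma(0))$. In particular, $\psi$ is Lipschitz.
For the random path of Lemma~\ref{lem:paths},
\[
\CE_w(Q)=\E\ip{w(Q)}{v(Q)}=\E\int_0^1\ip{w(\gamma(t))}{\gamma'(t)}\,dt=\E\psi(\gamma(1))-\E\psi(\gamma(0))=0 .
\]
This gives (iii).

Finally, for a bounded proper loss, $-\ell(\cdot,p)$ is a subgradient at $p$ of the convex function $p\mapsto-\sum_ip_i\ell(i,p)$. By (a), (iii) implies (i).
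\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:sym}}
\begin{proof}
Let $\Gamma$ be the trivial group for Theorem~\ref{thm:main} and the group of all coordinate permutations for Theorem~\ref{thm:sym}.
Let $\varphi_1,\varphi_2,\dots$ span the $\Gamma$-invariant polynomials.

\paragraph{Step 1: a fixed point.}
Fix $m\ge1$, and let $G^{(m)}=G+Z/m$, where $Z$ is uniform on $[-1,1]^K$ and independent of $(F,Y)$. For $\theta\in[-m,m]^m$, define
\[
\Phi_\theta(g)=\max_{p\in\Delta^K}\Big\{\ip gp+\sum_{j=1}^m\theta_j\varphi_j(p)\Big\}.
\]
This is a $\Gamma$-invariant potential, and every maximizer is a subgradient of $\Phi_\theta$ at $g$.
For Lebesgue almost every $g$, the maximizer is therefore unique and equals $\nabla\Phi_\theta(g)$.
Since $G^{(m)}$ has a density, we can define
\[
Q_\theta=\nabla\Phi_\theta(G^{(m)}),\qquad d_j(\theta)=\CE_{\nabla\varphi_j}(Q_\theta),\quad j\le m .
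\]

The map $d$ is continuous. Indeed, let $\theta^k\to\theta$. Almost surely, the maximizers for all these countably many parameters are unique. The objectives converge uniformly in $p$, so every limit point of $Q_{\theta^k}$ is a maximizer for $\theta$. Thus $Q_{\theta^k}\to Q_\theta$ almost surely, and bounded convergence applies.

By Brouwer's theorem, the map that sends $\theta$ to $\theta+d(\theta)$, clipped coordinatewise to $[-m,m]$, has a fixed point.
At that point, $d_j>0$ forces $\theta_j=m$, and $d_j<0$ forces $\theta_j=-m$. Hence $\theta_jd_j=m|d_j|$ for every $j$.
Write $Q^{(m)}=Q_\theta$ and $\Phi^{(m)}=\Phi_\theta-\Phi_\theta(0)$.

The segment from $Q^{(m)}$ to any vertex $e_y$ lies in $\Delta^K$, so maximality gives
\[
\Big\langle G^{(m)}+\sum_{j=1}^m\theta_j\nabla\varphi_j(Q^{(m)}),\ e_y-Q^{(m)}\Big\rangle\le0\qquad\text{for every }y .
\]
Setting $y=Y$ and taking expectations, we obtain
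\[
\E\ip{G^{(m)}}{e_Y-Q^{(m)}}+m\sum_{j=1}^m|\CE_{\nabla\varphi_j}(Q^{(m)})|\le0 .
\]
Since $\|e_Y-Q^{(m)}\|_1\le2$, it follows that
\begin{equation}\label{eq:approx}
\E\ip{G^{(m)}}{e_Y-Q^{(m)}}\le0,\qquad
\sum_{j=1}^m|\CE_{\nabla\varphi_j}(Q^{(m)})|\le\frac{2(\E\|G\|_\infty+1)}m .
\end{equation}

\paragraph{Step 2: the limit.}
By the Arzel\`a--Ascoli theorem, $\Phi^{(m)}$ converges locally uniformly along a subsequence to a $\Gamma$-invariant potential $\Phi$.
The tuples $(G,\pi(F),Y,G^{(m)},Q^{(m)})$ are tight, so they converge in law along a further subsequence.
The law of the first three entries does not depend on $m$, and $G^{(m)}-G\to0$. The limit thus has the form $(G,\pi(F),Y,G,Q)$.

By Skorokhod's theorem, we may pass to copies of the tuples that converge almost surely. The inequalities
\[
\Phi^{(m)}(g)\ge\Phi^{(m)}(G^{(m)})+\ip{Q^{(m)}}{g-G^{(m)}},\qquad g\in\real^K,
\]
then pass to the limit and give $Q\in\partial\Phi(G)$.
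For bounded continuous $h$, the identity $\E[h(G,Q^{(m)})(e_Y-\pi(F))]=0$ also passes to the limit, because its integrand is a bounded continuous function of the tuple.
Hence $\E[e_Y\mid F,Q]=\pi(F)$, and $Q$ is variational.

The integrands in the first part of \eqref{eq:approx} are bounded in absolute value by $2(\|G\|_\infty+1)$, so they are uniformly integrable. This gives \eqref{eq:corr}.
The second part shows that $Q$ passes $\nabla\varphi_j$ for every $j$.

\paragraph{Step 3: calibration.}
Let $\sigma$ be uniform on $\Gamma$ and independent of $(F,Y,Q)$. For a polynomial $\varphi$, the average $\bar\varphi$ of $\varphi\circ\sigma$ over $\Gamma$ is invariant, so
\[
\E\ip{\nabla\varphi(\sigma Q)}{\sigma e_Y-\sigma Q}=\CE_{\nabla\bar\varphi}(Q)=0 .
\]
By Proposition~\ref{prop:cons}, $\sigma Q$ is a properly calibrated forecast of the permuted label and passes every conservative test.
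For trivial $\Gamma$, this is the claim of Theorem~\ref{thm:main}.
For Theorem~\ref{thm:sym}, an equivariant test has the same value on the permuted and the original pair, so $Q$ passes every equivariant conservative test.

\paragraph{Step 4: cross-entropy.}
For $s\in(0,1)$, the test $w(p)_i=-\log\max(p_i,s)$ is equivariant. It is also conservative, by Proposition~\ref{prop:cons}(a) applied to each coordinate.
So $Q$ passes it, and monotone convergence as $s\downarrow0$ gives $R(Q)=\E H(Q)$. Therefore
\[
R(F_{\tau,c})-R(Q)-\E\KL(Q\,\|\,F_{\tau,c})=\E\ip{\log F_{\tau,c}}{Q-e_Y}=\E\ip{G/\tau+c}{Q-e_Y}.
\]
The term in $G$ is nonnegative by \eqref{eq:corr}. In Theorem~\ref{thm:main}, the term in $c$ vanishes because constant tests are conservative. This proves \eqref{eq:loss} in both theorems.

\paragraph{Step 5: order.}
In Theorem~\ref{thm:sym}, let $G'$ be $G$ with coordinates $i$ and $j$ exchanged. Then $\Phi(G)=\Phi(G')\ge\Phi(G)+\ip Q{G'-G}$, which says that $(G_i-G_j)(Q_i-Q_j)\ge0$.
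\end{proof}

\subsection{Proof of Corollary~\ref{cor:bounds}}
\begin{proof}
Let $\psi$ be a maximum of finitely many affine functions, and let $\xi(p)$ be the slope of the first one that is maximal at $p$. The test $\xi$ is conservative, so
\[
\E\psi(\pi(F))\ge\E\psi(Q)+\E\ip{\xi(Q)}{\pi(F)-Q}=\E\psi(Q).
\]
Every regularizer is an increasing limit of such functions, so $\E\psi(Q)\le\E\psi(\pi(F))$ for every regularizer $\psi$.

For (a), take $\psi=0$ on the given set and $\psi=\infty$ elsewhere.
For (b), let $\Phi_0$ be the potential of $\Omega_0$. Then $\Omega_0(\pi(F))=\ip G{\pi(F)}-\Phi_0(G)$ is integrable. Taking $\psi=\Omega_0$ and using \eqref{eq:corr},
\[
\E[\ip GQ-\Omega_0(Q)]\ge\E[\ip G{\pi(F)}-\Omega_0(\pi(F))]=\E\Phi_0(G).
\]
The integrand on the left never exceeds $\Phi_0(G)$. So $Q$ is almost surely a maximizer, and the only maximizer is $\pi(F)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}
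\begin{proof}
Suppose that no variational forecast has smaller cross-entropy than $F$. Then \eqref{eq:loss} with $\tau=1$ and $c=0$ shows that the forecast of Theorem~\ref{thm:main} equals $F$, so $F$ is properly calibrated.

Conversely, let $F$ be properly calibrated, and let $Q$ be variational with potential $\Phi$.
Put $\bar q(p)=\E[Q\mid F=p]$. Subdifferentials are closed and convex, so $\bar q(F)\in\partial\Phi(\log F)$ almost surely.
With $v(p)=\pi(p)-p$, conditional independence gives
\[
\E[Q_Y/F_Y]-1=\E\ip{\bar q(F)}{v(F)/F},
\]
where the integrand on the right is at least $-1$.

Take the random path $\gamma$ of Lemma~\ref{lem:paths} for the forecast $F$.
Since $\gamma'\ge-\gamma$, we have $\gamma(t)\ge e^{-t}\gamma(0)>0$. Thus $\log\gamma$ is a Lipschitz path with derivative $v(\gamma)/\gamma$.
Each $\gamma(t)$ has the law of $F$, so almost surely $\bar q(\gamma(t))\in\partial\Phi(\log\gamma(t))$ for almost every $t$.
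Tonelli's theorem and Lemma~\ref{lem:chain} give
\[
\E\ip{\bar q(F)}{v(F)/F}=\E\int_0^1\ip{\bar q(\gamma)}{(\log\gamma)'}\,dt=\E\big[\Phi(\log\gamma(1))-\Phi(\log\gamma(0))\big]=0 .
\]
The last equality holds because both terms have the law of the integrable variable $\Phi(G)$. Hence $\E[Q_Y/F_Y]=1$, and
\begin{equation}\label{eq:rigid}
R(Q)-R(F)=\E\sum_{i=1}^K\pi(F)_i\Big(\frac{Q_i}{F_i}-1-\log\frac{Q_i}{F_i}\Big).
\end{equation}
Both remaining claims follow, since $x-1-\log x\ge0$ with equality only at $x=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}
\begin{proof}
(a) Let $\mathcal D\in\mathfrak D$ have lower bound $a$, and take $Q\in\mathcal V(\mathcal D)$ from Theorem~\ref{thm:main}.
Corollary~\ref{cor:bounds} gives $Q\ge a\one$, and we also have $\E[e_Y\mid Q]\ge a\one$.
The law of $(Q,Y)$ is therefore itself a properly calibrated member of $\mathfrak D$, which proves ``$\le$''.
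If $\mathcal D\in\mathfrak D$ and $F$ is properly calibrated, then $\mathcal V(\mathcal D)=\{F\}$ by Theorem~\ref{thm:rigid}, which proves ``$\ge$''.

(b) A test that is conservative on $\Delta^K_+$ is conservative on $\{p\in\Delta^K:p\ge a\one\}$. By Proposition~\ref{prop:cons}, the forecast $Q$ above passes all such tests.

Conversely, suppose that $\oint_\gamma w\ne0$ for a loop $\gamma$ in $\Delta^K_+$.
Choose $\beta>0$ with $\beta|\gamma_i'|\le\gamma_i/2$ almost everywhere for all $i$. For $A$ uniform on $[0,1]$, define $\mathcal D$ by
\[
F=\gamma(A),\qquad\E[e_Y\mid A]=\gamma(A)+\beta\gamma'(A).
\]
Then $\pi(F)\ge F/2$, so $\mathcal D\in\mathfrak D$. Every test $w'$ satisfies $\CE_{w'}(F)=\beta\oint_\gamma w'$.
Thus $F$ is properly calibrated and fails $w$. By Theorem~\ref{thm:rigid}, it is the only member of $\mathcal V(\mathcal D)$.
\end{proof}

\paragraph{The entries of Table~\ref{tab}.}
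The positive entries follow from Proposition~\ref{prop:cons}(a).
For the negative entries, let $(p_1,p_2)$ traverse a circle of small radius $s$, with the remaining mass divided equally among the other classes.
\begin{itemize}
\item With center $(0.4,0.4)$, the loop integral of $1\{\argmax p=1\}e_1$ is $\pm\sqrt2\,s$.
\item With center $(0.5,0.25)$, the loop integral of $1\{p_1\ge1/2\}e_2$ is $\pm2s$.
\item With either center, the loop integral of $p_1e_2$ is the signed area of the circle.
\end{itemize}
For the corresponding laws, \eqref{eq:rigid} and $\pi(F)\ge F/2$ give $R(Q)-R(F)\ge\frac12\E\KL(F\|Q)$ for every variational $Q$.
Each of the three tests is continuous at $F$ almost surely.
Hence $\CE_w(Q)\to\CE_w(F)\ne0$ as $R(Q)-R(F)\to0$, and the failures persist under a small increase in loss.

\subsection{Proof of Theorem~\ref{thm:tradeoff}}
\begin{proof}
In this proof $\pi$ is the circle constant. Let $u(\alpha)=(\cos\alpha,\sin\alpha)$ and $u_i=u(2\pi i/K)$, and let $J$ be the rotation of $\real^2$ by $\pi/2$.
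For $K\ge3$, we have $\sum_iu_i=0$ and $\frac1K\sum_iu_iu_i^\top=\frac12I$.
For $A$ uniform on $[0,2\pi]$, set
\[
h(A)_i=\frac{\ip{u(A)}{u_i}}{\sqrt2},\qquad F=\Softmax(h(A)),\qquad
\mathbb P(Y=i\mid A)=\frac{1+\ip{u(A+\pi/4)}{u_i}}K .
\]
Here $F$ determines $A$ almost surely, $u(A+\pi/4)=(u(A)+Ju(A))/\sqrt2$, and $\E[u_Y\mid A]=u(A+\pi/4)/2$.

We have $\E\,h(A)_Y=\frac14$, $\sum_ih(A)_i=0$, and $\frac1K\sum_ih(A)_i^2=\frac14$. Since $e^x\le1+x+\frac23x^2$ for $x\le1/\sqrt2$,
\[
R(F)=\E\log\sum_ie^{h(A)_i}-\tfrac14\le\log K+\tfrac16-\tfrac14=\log K-\tfrac1{12}.
\]

Let $Q$ be variational with potential $\Phi$, and put $S=\sum_iQ_iu_i$ and $\kappa=\E\ip{u(A)}S$.
Since $Q\in\partial\Phi(h(A))$ and $h$ is a closed path, Lemma~\ref{lem:chain} gives $\E\ip Q{h'(A)}=0$. Equivalently, $\E\ip{Ju(A)}S=0$.
Using $\log x\le x-1$, we get
\[
\log K-R(Q)\le\E[KQ_Y]-1=\E\ip{u(A+\pi/4)}S=\frac\kappa{\sqrt2}.
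\]
The test $w(p)_i=\ip{J\sum_jp_ju_j}{u_i}$ has $\|w(p)\|_\infty\le1$ and $\ip{w(p)}p=0$. Therefore
\[
\E\big\|\E[e_Y\mid Q]-Q\big\|_1\ge\CE_w(Q)=\E\ip{JS}{u_Y}=\frac{\E\ip{JS}{u(A)+Ju(A)}}{2\sqrt2}=\frac\kappa{2\sqrt2}.
\]
The last two displays give the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}
\begin{proof}
Let $\mu^*$ be the law of $\tilde G$, and let $r^*(g)\ge a\one$ be the conditional law of the randomized label in line 8 given $\tilde G=g$.
Write $\E_{\mu,r}$ for the expectation over $g\sim\mu$ and $y\sim r(g)$.

\paragraph{The synthetic solution.}
In every round, $\mu$ has a positive density on $\mathcal G$ and $r\ge a\one$. So $\Softmax(g)$ has a density under $\mu$, and line 3 gives a map $q$ that is defined almost everywhere on $\mathcal G$.
The test $w(p)_i=1\{p_i<a\}$ is conservative and equivariant, so
\[
\E_\mu\sum_i1\{q(g)_i<a\}\,\big(r(g)_i-q(g)_i\big)=0 .
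\]
This forces $q\ge a\one$ almost everywhere. On $\mathcal G$ we also have $\Softmax(g)\ge e^{-B}\one$, so every $t\in\mathcal T(q)$ takes values in $[-1,1]$.
Theorem~\ref{thm:main}, or Theorem~\ref{thm:sym} in the equivariant case, gives $\E_{\mu,r}t\le0$ for all these $t$.

The state of the algorithm is determined by a finite sequence of choices from finite sets. We fix one solution $q$ for each such sequence in advance, so that the algorithm is measurable.

\paragraph{Sampling error.}
Each batch is independent of the statistics evaluated on it.
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all sample means in the first $\lfloor T\rfloor$ rounds are within $\varepsilon$ of their expectations. We work on this event.

\paragraph{Number of updates.}
Let $\nu,\nu^*$ be probability measures, let $|s|\le1$ be a function, and let $\nu'$ be proportional to $e^{\varepsilon s}\nu$. Hoeffding's lemma gives
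\begin{equation}\label{eq:mw}
\KL(\nu^*\|\nu)-\KL(\nu^*\|\nu')=\varepsilon\E_{\nu^*}s-\log\E_\nu e^{\varepsilon s}\ge\varepsilon(\E_{\nu^*}s-\E_\nu s)-\varepsilon^2/2 .
\end{equation}

When $\mu$ is updated, $\E_{\mu^*}\bar t\ge\varepsilon$ and $\E_\mu\bar t\le0$. By \eqref{eq:mw}, $\KL(\mu^*\|\mu)$ falls by at least $\varepsilon^2/2$.
It starts at no more than $K\log(B/\varepsilon)$, because $\mu^*$ has density at most $\varepsilon^{-K}$ and $\mathcal G$ has volume at most $B^K$.

When $r$ is updated, the check in line 5 has found no violation, so $\E_{\mu^*,r}t\le3\varepsilon$. On the other hand, $\E_{\mu^*,r^*}t\ge4\varepsilon$.
The update reweights $r(g)$ by $e^{\varepsilon t(g,\cdot)}$ and then takes the KL projection onto $\{p\in\Delta^K:p\ge a\one\}$.
This convex set contains $r^*(g)$, so by the Pythagorean inequality the projection does not increase $\KL(r^*(g)\|\cdot)$.
Applying \eqref{eq:mw} at each $g$ shows that $\E_{\mu^*}\KL(r^*(g)\|r(g))$ falls by at least $\varepsilon^2/2$. It starts at no more than $\log K$.

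Each kind of update leaves the other divergence unchanged.
There are thus at most $2\varepsilon^{-2}K\log(B/\varepsilon)$ updates of $\mu$ and at most $2\varepsilon^{-2}\log K$ updates of $r$, and the algorithm stops within $T$ rounds.
Labels are drawn only in the rounds that update $r$ and in the final round. This gives both sample bounds.

\paragraph{The output.}
At termination, $\E_{\mu^*,r^*}t\le6\varepsilon$ for all $t\in\mathcal T(q)$.
The randomized label differs from $Y$ with probability at most $\varepsilon$, so $\E\,t(\tilde G,Y)\le8\varepsilon$.
Hence $|\CE_w(Q)|\le16\varepsilon$ for all $w\in\mathcal W$, and $R(Q)\le R(\Softmax(\tilde G))+8\varepsilon B$.

It remains to bound the cost of preprocessing. The optimality conditions for $\BCSoftmax$~\cite{atarashi} give $\BCSoftmax_1(G;(a\one,\one))_i=\max(a,\lambda F_i)$ for a normalizing factor $\lambda$.
Summing over $i$ gives $1\le Ka+\lambda$, so $\lambda\ge1-\varepsilon$.
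Thus $\Softmax(\tilde G)\ge e^{-\varepsilon}(1-\varepsilon)F$, and $R(\Softmax(\tilde G))\le R(F)+3\varepsilon$.
Since $B\ge1$, we conclude that $R(Q)\le R(F)+11\varepsilon B$.
\end{proof}

\end{document}
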